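\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}

\title{Conditioning Gaussian Random Fields on Infinitely Many Observations: A Rearrangement Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous Gaussian process can be conditioned on an infinite set by enumerating a dense subset and conditioning on its first $n$ points. For each fixed enumeration the resulting posteriors converge almost surely. We show that in dimension two and higher the exceptional sets of the different enumerations together cover almost every path. More precisely, for almost every path the observation points can be reordered so that, at a generic point, the posterior means have every real number as a limit point, while the posterior variances tend to zero. This holds for every non-constant isotropic covariance, for every strictly positive definite covariance of class $C^2$, and for every covariance whose reproducing kernel Hilbert space is a Sobolev space. For Mat\'ern fields of any smoothness we further obtain an ordering along which the posterior mean is unbounded at \emph{every} point that is never observed, both inside and outside the observed region. These statements fail in dimension one.
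\end{abstract}

\textbf{Mathematical Subject Classification (2020).} Primary 60G15; Secondary 60G60, 60G17, 41A05, 62M20.

\textbf{Key Words.} Conditional Gaussian distributions, kriging, kernel interpolation, rearrangements

\section{Introduction}\label{sec:intro}

Gaussian process regression, or kriging, is based on a simple update rule. Let $X=(X_t)_{t\in T}$ be a centered Gaussian process with continuous paths on a compact metric space $T$, and let $k$ be its covariance function. If the values of a path $g$ are observed on a finite set $A$, then the posterior is Gaussian with mean and covariance functions
\begin{align}\label{eq:update}
m_Ag(t):=K_{t,A}K_{A,A}^{-1}\,g(A),\qquad
k^A(t,t'):=k(t,t')-K_{t,A}K_{A,A}^{-1}K_{A,t'},
\end{align}
where $K_{A,B}:=(k(a,b))_{a\in A,b\in B}$. In probabilistic numerics and elsewhere one also needs to condition on $Y:=X_{|S}$ for an infinite closed set $S\subset T$. To do so, one fixes a countable dense $D\subset S$ and an enumeration $(s_i)$ of $D$, and applies \eqref{eq:update} to $S_n:=\{s_1,\dots,s_n\}$.

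Steinwart \cite[Theorems 3.3 and 5.3]{St} justified this scheme by a martingale argument. For each enumeration there is a $\P_Y$-null set outside of which $m_{S_n}g$ converges uniformly to the conditional mean, and the posteriors converge weakly to $\P_{X|Y}(\,\cdot\,|g)$. In \cite[Theorem 3.5]{St} the set on which the means converge is used to single out a version of $\P_{X|Y}$. Both the null set and this version are constructed from the enumeration, and there are uncountably many enumerations. This leads to the following question:
\begin{quote}
Given a typical path $g$, does the scheme converge no matter in which order the points of $D$ are presented?
\end{quote}
A positive answer looks plausible. The prior is correct, the data are exact, the formulas \eqref{eq:update} are symmetric in the data, and every enumeration eventually uses the same data. Moreover, the answer is positive for every $g$ in the reproducing kernel Hilbert space (RKHS) of $k$. It would give a version of $\P_{X|Y}$ that does not depend on the design, and it would cover all methods that select points after inspecting the data.

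Let us review what is known. The convergence results and error bounds in \cite{KP,WTW,WSH} concern designs that are fixed in advance. The martingale argument extends to designs in which each point depends only on the values observed before it, see \cite{BBG}. Deterministic results outside the RKHS, such as \cite{NWW,HNW,EVH}, need control of the mesh ratio. In dimension one, Yarotsky \cite{Ya} proved convergence for arbitrary nodes in the case of the Gaussian kernel and sufficiently analytic functions.

The work closest to our question is that of Vazquez and Bect \cite{VB}. They found a gap in the proof of the claim in \cite{YS} that, for a class of stationary kernels, kriging is consistent for all continuous functions. Their Problem 2 asks for the set $\mathcal G$ of functions for which kriging is pointwise consistent along \emph{all} sequences, at every point where the posterior variance tends to zero. Their Theorem 1 states that a Gaussian process almost surely lies in $\mathcal G$. Its proof, however, treats one sequence at a time. For general martingales indexed by finite sets, almost sure convergence can fail by an example of Dieudonn\'e \cite{Di}, but that example does not concern Gaussian conditioning.

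In this work we show that, in dimension $d\ge2$, the answer is negative for almost every path and for the standard classes of priors. Theorem \ref{thm:main} is an analogue of Riemann's rearrangement theorem: after a suitable reordering of $D$, the posterior means at a generic point are dense in $\R$. For isotropic fields this requires no regularity assumption beyond the continuity of the paths. For Mat\'ern and similar fields, Theorem \ref{thm:every} gives one ordering with divergence at every point of $T\setminus D$. In particular, the set $\mathcal G$ has probability zero for these priors, so that \cite[Theorem 1]{VB} is valid only when the sequence is fixed first.

Dimension two enters because the zero set of a function that changes sign is then no longer discrete. Observations on the zero set of an RKHS function $f$ carry no information about the component of the path in direction $f$. Observations next to it carry a little, and they also carry many nearly independent fluctuations of the path. By keeping only those with a favourable sign, we push the estimate of this component arbitrarily far. The role of the dimension is reminiscent of Mairhuber's theorem \cite{Ma}, and Theorem \ref{thm:every} is reminiscent of the everywhere divergence of Lagrange interpolation \cite{Gr}. There, however, a special function is constructed, whereas here the function is a typical draw from the prior.

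Section \ref{sec:prelims} fixes the notation and the class of covariances. Section \ref{sec:results} states the main results, and Section \ref{sec:examples} gives examples. The proofs are in Sections \ref{sec:proofs} and \ref{sec:proofs-ex}.

\section{Preliminaries}\label{sec:prelims}

Throughout, $T$, $X$, $k$, $S$, $Y$, and $D$ are as in the introduction, and $k$ is strictly positive definite on $S$. We write $H$ for the RKHS of $k$ and $k_t:=k(t,\cdot)$. For a set $A$, let $V_A$ be the closed span of $\{k_a:a\in A\}$ and $P_A$ be the orthogonal projection onto $V_A$. Then $k^A_t:=k^A(t,\cdot)=(I-P_A)k_t$. We also use this formula to define $k^A$ for infinite $A$.

For finite $A\subset S$, $f\in H$, and $g\in C(S)$ we put
\[
[f,g]_A:=f(A)^{\mathsf T}K_{A,A}^{-1}\,g(A),
\]
so that $m_Ag(t)=[k_t,g]_A$. For a finite sum $h=\sum c_ik_{t_i}$ with $t_i\in S$ we write $\widehat h:=\sum c_iX_{t_i}$. The map $h\mapsto\widehat h$ is an isometry into $L_2(\P)$, and $[f,X]_A=\widehat{P_Af}$.

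We use two elementary facts. First, $m_Ag\in C(T)$ depends continuously on the points of $A$ as long as they remain distinct. Hence all suprema below can be taken over countable families, and points of $S$ can be replaced by nearby points of $D$. Second, for disjoint finite $A,W\subset S$ we have
\begin{align}\label{eq:twostep}
m_{A\cup W}g(t)=m_Ag(t)+k^A(t,W)\,k^A(W,W)^{-1}(g-m_Ag)(W).
\end{align}

The enumerations of $D$, that is, the bijections $\N\to D$, form a $G_\delta$ subset of $D^\N$, where $D$ is discrete. They therefore form a Baire space. For $Q\subset\R^d$, the Sobolev space $H^s(Q)$ consists of the restrictions to $Q$ of the functions in $H^s(\R^d)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}\label{def:patch}
Let $Q\subset\R^2$ be an open disc that is identified with a subset of $S$ by a continuous injection. We call $Q$ a \emph{patch} if one of the following conditions holds.
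\begin{itemize}
\item[(A)] On $Q$ we have $k(x,x')=\int e^{i\omega\cdot(x-x')}\dd\rho(\omega)$ with a finite measure $\rho$ on $\R^2$. This measure is either rotation invariant, or has a density $\tau(\omega_1)\tau(\omega_2)$ with $\tau$ even and non-increasing on $(0,\infty)$.
\item[(B)] The map $Q\to H$, $x\mapsto k_x$, is continuously differentiable.
\item[(C)] We have $H^{1+\beta}(Q)\subset H_{|Q}\subset H^{1+\alpha}(Q)$ for some $0<\alpha\le\beta\le1$ with $\beta<2\alpha$.
\end{itemize}
We call $k$ \emph{admissible} if it is strictly positive definite on $S$ and every non-empty relatively open subset of $S$ contains a patch.
\end{definition}

Each condition passes to smaller discs. Condition (B) holds if $k$ is $C^2$ on $Q\times Q$, see \cite[Lemma 4.34]{SC}. The inclusions in (C) are continuous by the closed graph theorem.

\section{Main Results}\label{sec:results}

We begin with the rearrangement theorem. The dense set $D$ is arbitrary and fixed in advance. For example, it may consist of the dyadic points of a cube.

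\begin{theorem}\label{thm:main}
Let $k$ be admissible. Then for $\P_Y$-almost all $g\in C(S)$ there exists an enumeration of $D$ such that
\[
\{m_{S_n}g(t):n\ge1\}\ \text{ is dense in }\R
\]
for all $t$ in a dense $G_\delta$ subset of $S$. Moreover, the enumerations with this property form a residual set.
\end{theorem}

The posterior variances do not depend on $g$ and tend to zero on $S$. The posterior thus becomes certain of every value in turn.

\begin{corollary}\label{cor:post}
Let $k$ be admissible. Then the following statements hold.
\begin{enumerate}
\item[i)] The set of $g\in C(S)$ for which $(m_{S_n}g)$ converges for every enumeration of $D$ is contained in a $\P_Y$-null set.
\item[ii)] For $g$, the enumeration, and $t$ as in Theorem \ref{thm:main}, every Dirac measure on $\R$ is a weak limit point of the posteriors $\mathcal N\bigl(m_{S_n}g(t),k^{S_n}(t,t)\bigr)$ of $X_t$.
\end{enumerate}
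\end{corollary}

Each of the convergence sets in \cite[Theorem 3.5]{St} has measure one. By \emph{i)}, their intersection is a null set, even if only reorderings of one sequence of point evaluations are allowed.

The next theorem shows that the divergence can occur at all points at which it is not trivially excluded. This includes the points of $T\setminus S$, which are the ones of interest for partial observations.

\begin{theorem}\label{thm:every}
Let $d\ge2$, let $S\subset T\subset\R^d$ be compact, and let $S$ have non-empty interior. Assume that $k(x,x')=\kappa(x-x')$, where $\kappa$ is real analytic on $\R^d\setminus\{0\}$ and has a spectral density that lies between two positive multiples of $(1+|\omega|^2)^{-s}$ for some $s>d/2$. Then for $\P_Y$-almost all $g$ there exists an enumeration of $D$ with
\[
\sup_{n\ge1}|m_{S_n}g(t)|=\infty\qquad\text{for every }t\in T\setminus D.
\]
\end{theorem}

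For differentiable kernels our proof also has a deterministic consequence. It shows that convergence for all designs is lost as soon as one leaves the RKHS through a compact embedding.

\begin{theorem}\label{thm:escape}
Assume that $S$ contains a patch of type (B). Let $E$ be a Banach space with continuous inclusions $H\subset E\subset C(T)$, the first of which is compact. Then there exist a $g\in E$ and an enumeration of $D$ with $\sup_n\|m_{S_n}g\|_\infty=\infty$.
\end{theorem}

This applies to $H=H^s(T)$ and $E=H^{s'}(T)$ on a ball $T=S\subset\R^d$, whenever $d\ge2$, $s>d/2+1$, and $d/2<s'<s$. In this range the mesh ratio can therefore not be removed from estimates such as those of \cite{NWW}.

The orderings in Theorems \ref{thm:main} and \ref{thm:every} depend on the whole path. This is unavoidable, since by \cite{St} and Fubini's theorem an ordering chosen independently of $X$ leads to almost sure convergence. We do not know whether Theorem \ref{thm:main} holds for \emph{every} strictly positive definite covariance of a continuous field on a square.

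\section{Admissible Covariance Functions}\label{sec:examples}

The following proposition shows that Definition \ref{def:patch} covers the usual priors.

\begin{proposition}\label{prop:ex}
Let $d\ge2$, and let $S\subset\R^d$ be the closure of a bounded open set $\Omega\neq\emptyset$. Then $k$ is admissible in each of the following cases.
\begin{enumerate}
\item[i)] $k(x,x')=\kappa(|x-x'|)$ is a non-constant continuous covariance on $\R^d$.
\item[ii)] $k$ is strictly positive definite on $S$ and $C^2$ on $\Omega\times\Omega$.
\item[iii)] $H_{|S}=H^s(S)$ for some $s>d/2$.
\item[iv)] $k(x,x')=\prod_{j=1}^d\kappa((x_j-x_j')/l_j)$ with $l_j>0$, where $\kappa\ne0$ has an even spectral density that is non-increasing on $(0,\infty)$.
\end{enumerate}
In \emph{iii)}, the set $S$ may also be a compact smooth submanifold of dimension at least two.
\end{proposition}

Case \emph{i)} contains the Gaussian, Mat\'ern, rational quadratic, powered exponential, and Wendland kernels. Case \emph{iv)} contains tensor products of Mat\'ern kernels of equal smoothness. The last assertion covers Mat\'ern priors conditioned on the boundary values on a smooth domain in $\R^3$. Theorem \ref{thm:every} applies to all Mat\'ern kernels, and by \cite{BG} to $\exp(-|x-x'|^\theta)$ with $0<\theta<2$.

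The assumption $d\ge2$ cannot be dropped. For Brownian motion on $S=T=[1,2]$, the function $m_Ag$ is a piecewise linear interpolant of $g$. It converges uniformly for every continuous $g$ and every enumeration. For the Gaussian kernel on an interval, almost all paths are entire functions, and for these \cite[Theorem 2]{Ya} gives convergence for every enumeration.

\section{Proofs of the Results of Section \ref{sec:results}}\label{sec:proofs}

\subsection{Two auxiliary lemmas}

The first lemma is a standard zero-one law.

\begin{lemma}\label{lem:01}
Let $(\xi_i)$ be a countable, centered, jointly Gaussian family with variances at most $v^2<\infty$ and with $\E\sup_i|\xi_i|=\infty$. Then $\sup_i\xi_i=+\infty$ and $\inf_i\xi_i=-\infty$ almost surely.
\end{lemma}

\begin{proof}
The maximum over a finite subfamily has variance at most $v^2$, see \cite[Theorem 5.8]{BLM}. If $\P(\sup_i\xi_i\le a)=\varepsilon>0$, then Chebyshev's inequality bounds the expectation of each such maximum by $a+v/\sqrt\varepsilon$. This gives $\E\sup_i|\xi_i|\le\E|\xi_1|+2\,\E\sup_i\xi_i<\infty$, a contradiction. The second claim follows by symmetry.
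\end{proof}

The second lemma selects observations near the zero set of a function $f$. It uses the familiar fact that a non-negative least squares fit is the ordinary least squares fit on its support.

\begin{lemma}\label{lem:select}
Let $A_0\subset S$ be finite, let $x_i,z_i\in S$ for $i=1,\dots,M$, and write $Z:=\{z_1,\dots,z_M\}$ and $B:=A_0\cup Z$. Let $f\in H$ vanish on $B$ and satisfy $0<w_0\le|f(x_i)|\le w_1$ for all $i$. Assume that $\sigma,L>0$ satisfy
\begin{align}
k^Z(x_i,x_i)&\ge\sigma^2,\qquad i=1,\dots,M,\label{eq:fresh}\\
\Bigl\|\sum_ic_i(k_{x_i}-k_{z_i})\Bigr\|_H^2&\le L^2\sum_ic_i^2,\qquad (c_i)\in\R^M,\label{eq:bessel}
\end{align}
and $4|A_0|L^2\le M\sigma^2$. Then
\[
\E\max_{B\subset A\subset B\cup\{x_1,\dots,x_M\}}[f,X]_A\ \ge\ \frac{\sigma Mw_0^2}{20\,w_1L^2}.
\]
\end{lemma}

\begin{proof}
The projection $P_B-P_Z$ has rank at most $|A_0|$ and annihilates each $k_{z_i}$. By duality, \eqref{eq:bessel} gives $\sum_i\langle k_{x_i}-k_{z_i},e\rangle^2\le L^2$ for unit vectors $e$. Hence
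\[
\sum_i\|(P_B-P_Z)k_{x_i}\|^2\le|A_0|L^2\le M\sigma^2/4 .
\]
Together with \eqref{eq:fresh}, this shows that at least $M/2$ of the vectors $h_i:=\operatorname{sign}(f(x_i))\,k^B_{x_i}$ have norm at least $\sigma/\sqrt2$. A standard normal variable exceeds $1$ with probability greater than $0.15$. The random set
\[
J:=\{i:\widehat h_i\ge\sigma/\sqrt2\}
\]
therefore satisfies $\E|J|\ge0.075\,M$. Note that $f\perp V_B$, and thus $\langle f,h_i\rangle=|f(x_i)|$.

Fix a realization, and let $h=\sum_{i\in J}a_ih_i$ with $a_i\ge0$ be the point closest to $f$ in the cone generated by $\{h_i:i\in J\}$. Then $\langle f-h,h_i\rangle\le0$ for all $i\in J$, with equality if $a_i>0$. Consequently $h=P_Af$ for $A:=B\cup\{x_i:a_i>0\}$, and
\[
[f,X]_A=\sum_{i\in J}a_i\widehat h_i\ge\frac{\sigma}{\sqrt2\,w_1}\sum_{i\in J}a_i\langle f,h_i\rangle=\frac{\sigma}{\sqrt2\,w_1}\|h\|^2 .
\]
Since $h_i=\pm(I-P_B)(k_{x_i}-k_{z_i})$, the vector $u:=\sum_{i\in J}h_i$ has norm at most $L|J|^{1/2}$. This yields
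\[
|J|w_0\le\langle f,u\rangle\le\langle h,u\rangle\le\|h\|L|J|^{1/2},
\]
that is, $\|h\|^2\ge|J|w_0^2/L^2$. Taking expectations finishes the proof, because $0.075/\sqrt2>1/20$.
\end{proof}

\subsection{Unboundedness on a patch}

Given a finite $A_0\subset S$ and $R\subset S$, let $\cA(R)$ be the family of all finite $A$ with $A_0\subset A\subset A_0\cup R$. The following proposition is the core of the paper.

\begin{proposition}\label{prop:core}
Let $A_0\subset S$ be finite and let $Q$ be a patch disjoint from $A_0$. Then
\begin{align}\label{eq:core1}
\E\sup_{A\in\cA(Q),\,t\in Q}|m_AX(t)|=\infty .
\end{align}
If $Q$ is of type (B) or (C), then there are distinct $p,q,z\in Q$ such that for every neighbourhood $R$ of $z$ in $Q$ we even have
\begin{align}\label{eq:core2}
\E\sup_{A\in\cA(R)}\bigl(|m_AX(p)|+|m_AX(q)|\bigr)=\infty .
\end{align}
\end{proposition}

We treat the three types separately. Types (B) and (C) share the following preparation. Fix $p\in Q$, and shrink $Q$ around $p$ so that $k_p^{A_0}\ge c>0$ on $Q$. Fix $q\in Q\setminus\{p\}$ and define
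\[
\varphi:=k_q^{A_0}/k_p^{A_0}\ \text{ on }Q,\qquad f_\gamma:=k_q^{A_0}-\gamma k_p^{A_0}\in H .
\]
The function $f_\gamma$ vanishes on $A_0$ and equals $(\varphi-\gamma)k_p^{A_0}$ on $Q$. For $A\supset A_0$ we have
\begin{align}\label{eq:fgamma}
[f_\gamma,g]_A=(m_Ag-m_{A_0}g)(q)-\gamma\,(m_Ag-m_{A_0}g)(p).
\end{align}
For \eqref{eq:core2} it thus suffices to show
\begin{align}\label{eq:goal}
\sup_{|\gamma|\le\|\varphi\|_\infty}\ \E\sup_{A\in\cA(R)}[f_\gamma,X]_A=\infty .
\end{align}
Strict positive definiteness gives $\varphi(p)\ne\varphi(q)$. Since $Q\setminus\{p,q\}$ is connected, it contains a point $z$ such that $\varphi$ is not constant on any neighbourhood of $z$. For type (B) we can and do choose $z$ with $\nabla\varphi(z)\ne0$.

\begin{proof}[Proof of Proposition \ref{prop:core} for type (B)]
Let $f:=f_{\varphi(z)}$. Then $f(z)=0$, and $\partial_\theta f(z)\ne0$ for some unit vector $\theta\in\R^2$. By the implicit function theorem there are distinct zeros $z_n\in R$ of $f$ with $z_n\to z$. Put $B_n:=A_0\cup\{z_1,\dots,z_n\}$ and write
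\[
k_{z_n}^{B_{n-1}}=\sigma_ne_n,\qquad \sigma_n>0,\quad\|e_n\|=1.
\]
The $e_n$ are orthonormal, and $\sigma_n\le\|k_{z_n}-k_{z_{n-1}}\|\to0$. The projections $P_{B_n}$ converge strongly to a projection $P$ with $Pf=0$ and $Pe_n=e_n$.

We now move the $n$th point off the zero set by setting
\[
x_n:=z_n+\sigma_n\theta,\qquad A_n:=B_{n-1}\cup\{x_n\}.
\]
For large $n$ we have $A_n\in\cA(R)$. Condition (B) gives $(k_{x_n}-k_{z_n})/\sigma_n\to\partial_\theta k_z$ in $H$. With $h:=(I-P)\partial_\theta k_z$ we thus obtain
\[
k_{x_n}^{B_{n-1}}=\sigma_n\bigl(e_n+h+o(1)\bigr).
\]
Here $e_n\perp h$, $e_n\perp f$, and $\langle f,h\rangle=\partial_\theta f(z)$. Therefore
\begin{align}\label{eq:mix}
P_{A_n}f=\frac{\partial_\theta f(z)}{1+\|h\|^2}\,(e_n+h)+o(1)\qquad\text{in }H .
\end{align}
So infinitely many of the variables $[f,X]_{A_n}$ have pairwise $L_2(\P)$-distance at least some $\delta>0$. By Sudakov's minoration \cite[Theorem 3.18]{LT}, the expected maximum of $N$ of them is at least $c\delta\sqrt{\log N}$. This proves \eqref{eq:goal}.
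\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core} for type (C)]
The set $R$ contains a segment whose endpoints have different values of $\varphi$, together with a neighbourhood of this segment. After a rigid motion, $R$ thus contains a rectangle $[0,l_1]\times[0,l_2]$ with $\varphi\le\gamma_0$ on its left side and $\varphi\ge\gamma_0+\delta$ on its right side, where $\delta>0$. Let $n,M\in\N$ and $w:=l_1/n$. All constants below are independent of $n$ and $M$.

\emph{Step 1: choice of the points.} We have $\varphi\in H^1(Q)$. By Fubini's theorem there are heights $u_i\in[(i-1)l_2/M,(i-\frac12)l_2/M]$, $i=1,\dots,M$, for which the functions $\varphi_i:=\varphi(\cdot,u_i)$ are absolutely continuous and
\[
\sum_{i=1}^M\int_0^{l_1}|\varphi_i'|^2\le C_1M .
\]
Note that $|u_i-u_j|\ge|i-j|\,l_2/(2M)$.

Divide each row into $n$ intervals of length $w$. For such an interval $I$ in row $i$, let $o_I$ be the length of $\varphi_i(I)$ and let $\varepsilon_I:=\int_I|\varphi_i'|^2$, so that $o_I^2\le w\varepsilon_I$. Put $\Lambda:=(4C_1/\delta)^2$, and call $I$ good if
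\[
o_I\ge\frac{\delta w}{2l_1}\qquad\text{and}\qquad\varepsilon_I\le\Lambda w .
\]
The intervals violating the first condition contribute at most $\delta M/2$ to the sum of all $o_I$. Those violating the second satisfy $o_I\le\varepsilon_I/\sqrt\Lambda$ and contribute at most $\delta M/4$. Each $\varphi_i$ attains every value in $[\gamma_0,\gamma_0+\delta]$. By averaging over this interval, we find a $\gamma$ in it that is attained on a good interval in at least $M/4$ rows.

In each of these rows we pick $z_i$ and $x_i$ in such an interval with $\varphi(z_i)=\gamma$ and $|\varphi(x_i)-\gamma|=\delta w/(4l_1)$. The Cauchy--Schwarz inequality gives $(\delta w/(4l_1))^2\le|x_i-z_i|\Lambda w$. Hence
\[
f_\gamma(z_i)=0,\qquad cw\le|f_\gamma(x_i)|\le Cw,\qquad cw\le|x_i-z_i|\le w .
\]
We will apply Lemma \ref{lem:select} to these points, of which there are at least $M/4$ pairs. For \eqref{eq:goal} it is enough to choose $M=M(w)$ and to establish \eqref{eq:fresh} and \eqref{eq:bessel} with
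\begin{align}\label{eq:gain}
\sigma\ge cw\qquad\text{and}\qquad\sigma Mw/L^2\to\infty\quad\text{as }w\to0 .
\end{align}
Indeed, \eqref{eq:gain} implies $M\sigma^2/L^2\to\infty$, which gives the last assumption of the lemma.

\emph{Step 2: the constant $L$.} By decreasing $\alpha$ we may assume $\beta/2<\alpha<1/2$ if $\beta<1$, and $1/2<\alpha<1$ if $\beta=1$. The measure $\mu:=\sum c_i(\delta_{x_i}-\delta_{z_i})$ has total mass zero. With $\mathcal F\mu$ denoting its Fourier transform, the inclusion $H_{|Q}\subset H^{1+\alpha}(Q)$ gives
\[
\Bigl\|\sum_ic_i(k_{x_i}-k_{z_i})\Bigr\|^2\le C\int\frac{|\mathcal F\mu(\omega)|^2}{|\omega|^{2+2\alpha}}\dd\omega=-C'\iint|x-y|^{2\alpha}\dd\mu(x)\dd\mu(y).
\]
The right-hand side is a quadratic form in $(c_i)$. Its diagonal entries are at most $Cw^{2\alpha}$. Its off-diagonal entries are mixed second differences of $|x-y|^{2\alpha}$ over two segments in different rows. Their absolute values are thus at most $Cw^2(|i-j|/M)^{2\alpha-2}$. Bounding the row sums, we obtain \eqref{eq:bessel} with
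\begin{align}\label{eq:L}
L^2=C\bigl(w^{2\alpha}+w^2M^{\max\{2-2\alpha,\,1\}}\bigr).
\end{align}

\emph{Step 3: the constant $\sigma$.} If $\psi\in H^{1+\beta}(\R^2)$ vanishes at all $z_j$, then the first inclusion in (C) yields
\[
k^Z(x_i,x_i)^{1/2}\ge c\,|\psi(x_i)|/\|\psi\|_{H^{1+\beta}} .
\]
Fix $i$ and move the origin to $z_i$. Let $\chi$ be smooth, equal to $1$ for $|x|\le1$, and equal to $0$ for $|x|\ge2$. For $x=(v,u)$ put $\psi_r(x):=v\,\chi(x/r)$. If $w\le r\le l_2/(4M)$, then $\psi_r$ vanishes at all $z_j$, and its value at $x_i$ does not depend on $r$ and has modulus at least $cw$.

If $\beta<1$, take $M:=\lfloor l_2/(4w)\rfloor$ and $\psi:=\psi_w$. Scaling shows $\|\psi\|_{H^{1+\beta}}\le Cw^{1-\beta}$, so we can take $\sigma=cw^\beta$. By \eqref{eq:L} we have $L^2\le Cw^{2\alpha}$. Hence $\sigma Mw/L^2\ge cw^{\beta-2\alpha}\to\infty$.

If $\beta=1$, take $M:=\lfloor w^{2\alpha-2}\rfloor$, so that $L^2\le Cw^2M$. Let $N$ be maximal with $2^Nw\le l_2/(4M)$. Since $wM\to0$, we have $N\to\infty$. Put $\psi:=\sum_{j=1}^N\psi_{2^jw}$. The second derivatives of the summands are supported in essentially disjoint annuli, and their $L_2$-norms do not depend on $j$. As $\psi$ is supported in a fixed disc, this gives $\|\psi\|_{H^2}\le C\sqrt N$. Moreover, $|\psi(x_i)|\ge cNw$. We can thus take $\sigma=cw\sqrt N$, and $\sigma Mw/L^2\ge c\sqrt N\to\infty$.

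In both cases \eqref{eq:gain} holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core} for type (A)]
If $\int|\omega|^2\dd\rho<\infty$, then $k$ is $C^2$ and $Q$ is of type (B). We therefore assume that this integral is infinite. Center $Q$ at the origin, and in the product case rotate the coordinates by $\pi/4$. We write points as $(v,u)$ and frequencies as $\omega=(\xi,\zeta)$. In both cases $\rho$ is then invariant under $\xi\mapsto-\xi$. For $w>0$ and $j=1,2$ define
\[
a_j(w):=\Bigl(\int\min\{1,w|\omega|\}^j\dd\rho(\omega)\Bigr)^{1/j}.
\]
Monotone convergence shows $a_2(w)/w\to\infty$ as $w\to0$. For every $r>0$, the Cauchy--Schwarz inequality gives $a_1(w)\le wr\rho(\R^2)+\rho(|\omega|>r)^{1/2}a_2(w)$. Hence
\begin{align}\label{eq:a12}
w/a_2(w)\to0\qquad\text{and}\qquad a_1(w)/a_2(w)\to0 .
\end{align}

\emph{Step 1: two spectral estimates.} We claim that
\begin{itemize}
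\item[(a)] $\int\sin^2(w\xi)\dd\rho\ge c\,a_2(w)^2$,
\item[(b)] the $\zeta$-marginal of the measure $\sin^2(w\xi/2)\dd\rho$ has a density bounded by $Cw\,a_1(w)$.
\end{itemize}
Both claims are preserved under mixtures. In the rotation invariant case we may thus assume that $\rho$ is the uniform distribution on a circle of radius $r>0$. The integral in (a) is then a positive continuous function of $wr$. It is asymptotic to $(wr)^2/2$ at $0$ and tends to $1/2$ at infinity, which gives (a). The density in (b) equals $\sin^2(w\xi/2)/(\pi\xi)$ with $\xi=(r^2-\zeta^2)^{1/2}$. It is at most $w\min\{1,wr\}$, which gives (b).

In the product case, $\xi$ and $\zeta$ have the same marginal, namely a rescaling of $\tau*\tau$. By the theorems of Wintner and Khinchin \cite[Chapter 1]{DJ}, this marginal is even and unimodal, and hence a mixture of uniform distributions on symmetric intervals. For these, and therefore for $\rho$, we have $\int\sin^2(w\xi)\ge c\int\min\{1,w^2\xi^2\}$. This gives (a). For (b), note that one of $\omega_\pm:=(\zeta\pm\xi)/\sqrt2$ has modulus at least $|\xi|/\sqrt2$. Therefore
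\[
\tau(\omega_+)\tau(\omega_-)\le\tau(\xi/\sqrt2)\bigl(\tau(\omega_+)+\tau(\omega_-)\bigr),
\]
and the density in (b) is at most $C\sup_{\xi>0}\min\{1,w^2\xi^2\}\,\tau(\xi/\sqrt2)$. Now (b) follows from
\[
\min\{1,w^2\xi^2\}\,\tau(\xi/\sqrt2)\le16\,w\int_{\xi/4}^{\xi/2}\min\{1,wr\}\,\tau(r)\dd r\le Cw\,a_1(w).
\]

\emph{Step 2: a function with a straight zero line.} Let $[-r,r]^2\subset Q$. Fix an even $\psi\in C_c^\infty(-r,r)$, $\psi\ne0$, with $\mathcal F\psi\ge0$. For real $\eta\in C_c^\infty(-r,r)$ put
\[
f:=\iint k_{(v,u)}\,\psi'(v)\eta(u)\dd v\dd u\in H .
\]
Vanishing on $A_0$ imposes finitely many linear conditions on $\eta$, so we can choose $\eta\ne0$ with $f_{|A_0}=0$. On $Q$ we have
\[
f(v,u)=\int e^{i(v\xi+u\zeta)}\,i\xi\,\mathcal F\psi(\xi)\,\mathcal F\eta(\zeta)\dd\rho .
\]
Thus $f$ is smooth on $Q$, and $f(0,u)=0$ by the symmetry of $\rho$. Furthermore,
\[
\int\eta(u)\,\partial_vf(0,u)\dd u=-\int\xi^2\,\mathcal F\psi(\xi)\,|\mathcal F\eta(\zeta)|^2\dd\rho<0 .
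\]
Indeed, the last integrand vanishes only on countably many lines. These carry no mass of $\rho$ outside the origin, and $\rho$ is not concentrated at the origin. Consequently, there is an interval $I\subset(-r,r)$ with $cw\le|f(w,u)|\le Cw$ for all $u\in I$ and all small $w>0$.

\emph{Step 3: application of Lemma \ref{lem:select}.} Let $u_1,\dots,u_M$ be the midpoints of a uniform partition of $I$, and put $z_i:=(0,u_i)$ and $x_i:=(w,u_i)$. By the symmetry of $\rho$, the vector $h:=k_{(w,u_i)}-k_{(-w,u_i)}$ is orthogonal to all $k_{z_j}$. Hence
\[
k^Z(x_i,x_i)\ge\frac{\langle k_{x_i},h\rangle^2}{\|h\|^2}=\int\sin^2(w\xi)\dd\rho ,
\]
and by (a) we have \eqref{eq:fresh} with $\sigma=c\,a_2(w)$.

The Gram matrix of the vectors $k_{x_i}-k_{z_i}$ has the entries $\Gamma(u_i-u_j)$, where $\Gamma(u):=4\int e^{iu\zeta}\sin^2(w\xi/2)\dd\rho$. By (b) and Plancherel's theorem, the integral operator with kernel $\Gamma(u-u')$ on $L_2(I)$ has norm at most $Cw\,a_1(w)$. Since $\Gamma$ is continuous, this norm is the limit, as $M\to\infty$, of $|I|/M$ times the norm of the Gram matrix. For each $w$ and all sufficiently large $M$ we thus have \eqref{eq:bessel} with $L^2=CMw\,a_1(w)$.

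By \eqref{eq:a12}, the condition $4|A_0|L^2\le M\sigma^2$ holds for small $w$. Lemma \ref{lem:select} now yields
\[
\E\sup_{A\in\cA(Q)}[f,X]_A\ge c\,\frac{a_2(w)}{a_1(w)}\to\infty\qquad\text{as }w\to0 .
\]
Since $[f,X]_A=\iint m_AX(v,u)\,\psi'(v)\eta(u)\dd v\dd u$, this proves \eqref{eq:core1}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:post}, and Theorem \ref{thm:escape}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal U$ be a countable base of non-empty open subsets of $S$. For each finite $A_0\subset D$ and each $U\in\mathcal U$ choose a patch $Q\subset U\setminus A_0$. By Proposition \ref{prop:core} and Lemma \ref{lem:01}, for almost all $g$ each of the countably many sets
\[
\{m_Ag(t):A\in\cA(Q),\ t\in Q\}
\]
is unbounded from above and from below. Fix such a $g$.

We first show that each of these sets equals $\R$. For $n\ge1$, let $J_n$ be the set of all values $m_Ag(t)$ with $t\in Q$ and $A=A_0\cup\{a_1,\dots,a_n\}$, where the $a_i\in Q$ are distinct. The $n$-tuples of distinct points of a disc form a connected set, so $J_n$ is an interval. Taking $t=a_1$ shows $g(Q)\subset J_n$. Hence $\bigcup_nJ_n$ is an interval, and being unbounded in both directions, it equals $\R$.

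For $U\in\mathcal U$ and a non-empty open interval $V$ with rational endpoints, let $O(U,V)$ be the set of enumerations with $m_{S_n}g(t)\in V$ for some $n$ and some $t\in U$. This set is open. To see that it is dense, take any finite initial segment of an enumeration and let $A_0$ be its set of points. We have just found a finite $A\supset A_0$ and a $t\in U$ with $m_Ag(t)\in V$. By a small perturbation of $A\setminus A_0$ we may assume $A\subset D$. Continuing the initial segment by $A\setminus A_0$, and then by the rest of $D$, gives an element of $O(U,V)$.

The intersection of all $O(U,V)$ is thus residual, and it is non-empty by Baire's theorem. For an enumeration in this intersection, each set $\{t\in S:m_{S_n}g(t)\in V\text{ for some }n\}$ is open and dense in $S$. The intersection of these sets over all $V$ is the desired dense $G_\delta$ set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:post}]
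Part \emph{i)} is immediate. Part \emph{ii)} follows from $k^{S_n}(t,t)\le\min_{i\le n}\|k_t-k_{s_i}\|^2\to0$ for $t\in S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:escape}]
Fix a finite $A_0\subset D$ and a patch of type (B) disjoint from it. By \eqref{eq:mix}, the numbers $[f,e_n]_{A_n}=\langle P_{A_n}f,e_n\rangle$ converge to a non-zero limit. On the other hand, $\|e_n\|_E\to0$ by compactness. The functionals $[f,\cdot\,]_{A_n}$ are therefore unbounded in $E'$. By the Banach--Steinhaus theorem and \eqref{eq:fgamma}, all $g$ in a residual subset of $E$ satisfy $\sup_A\|m_Ag\|_\infty=\infty$, where $A$ runs through the finite sets with $A_0\subset A\subset D$.

Choose a $g$ with this property for all of the countably many $A_0$. We obtain the enumeration by alternately appending a finite set that makes the norm large, and the first missing point of a fixed listing of $D$.
\end{proof}

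\subsection{Proof of Theorem \ref{thm:every}}

The next lemma spreads a large error at one point over a whole compact set.

\begin{lemma}\label{lem:spread}
In the situation of Theorem \ref{thm:every}, let $A_0\subset D$ be finite and let $U\subset S$ be an open ball of $\R^d$. Then $\P_Y$-almost all $g$ have the following property. For every compact $T_0\subset T\setminus(A_0\cup U)$ and every $\Lambda>0$ there are finite sets $A_0\subset A_1\subset\dots\subset A_J\subset A_0\cup(U\cap D)$ with
\[
\max_{1\le i\le J}|m_{A_i}g(t)|>\Lambda\qquad\text{for all }t\in T_0 .
\]
\end{lemma}

\begin{proof}
We regard $k$ as a kernel on $\R^d$, so that its RKHS is $H^s(\R^d)$ with an equivalent norm. A planar disc in $U\setminus A_0$ is a patch. It is of type (B) if $s-d/2>1$, and by the trace theorem it is of type (C) with $\alpha=\beta=s-d/2$ otherwise. By \eqref{eq:core2} and Lemma \ref{lem:01} there are a closed ball $R\subset U\setminus A_0$ and a point $q\in U\setminus F$, where $F:=A_0\cup R$, with the following property. For almost all $g$ there are $B_j\in\cA(R)$ with $|m_{B_j}g(q)|\to\infty$. Fix such a $g$, as well as $T_0$ and $\Lambda$.

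\emph{Step 1: a limiting covariance.} The kernels $k^{B_j}$ are uniformly bounded and equicontinuous. After passing to a subsequence, they converge locally uniformly to a kernel $G$. The difference $G-k^F$ is positive semi-definite. Since $H^s(\R^d)$ contains all smooth bump functions, $k^F$, and hence $G$, is strictly positive definite on $\R^d\setminus F$. Moreover, $k_x-G(x,\cdot)$ is the weak limit of $P_{B_j}k_x$ and therefore lies in $V_F$.

For finite $W\subset\R^d\setminus F$, let $G^W$ be obtained from $G$ as in \eqref{eq:update}. We claim that
\begin{align}\label{eq:uc}
G^W(x,y)\ne0\quad\text{for almost all }y\notin F,\qquad\text{whenever }x\notin F\cup W .
\end{align}
Indeed, $G^W(x,\cdot)$ lies in $V_{F'}$ for $F':=F\cup W\cup\{x\}$. It is thus of the form $\kappa*\mu$ with a distribution $\mu\in H^{-s}(\R^d)$ supported in $F'$, and so it is real analytic on $\R^d\setminus F'$. This set is connected because $d\ge2$. Since $G^W(x,\cdot)$ is continuous and positive at $x$, we obtain \eqref{eq:uc}.

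\emph{Step 2: auxiliary points.} We construct a set $Z\subset U\setminus F$ of $N\ge4$ points with $q\in Z$ such that
\begin{itemize}
\item[(a)] the inverse of the matrix $\mathbf G:=G(Z,Z)$ has no zero entry,
\item[(b)] for each $t\in T_0$, the function $G(t,\cdot)$ has at most $N/4$ zeros in $Z$.
\end{itemize}
Let $Z$ consist of $q$ and $N-1$ independent uniform points in $U\setminus F$. For distinct $x,y\in Z$, the $(x,y)$ entry of $\mathbf G^{-1}$ vanishes if and only if $G^{Z\setminus\{x,y\}}(x,y)=0$. By \eqref{eq:uc} and Fubini's theorem, (a) holds almost surely for every $N$.

Next, by \eqref{eq:uc} and continuity, each $t\in T_0$ has a neighbourhood $O_t$ for which there is a compact $K_t\subset U\setminus F$ of relative measure greater than $4/5$ such that $G$ has no zero in $O_t\times K_t$. Finitely many $O_t$ cover $T_0$. By the law of large numbers, each of the corresponding $K_t$ almost surely contains more than $3N/4$ points of $Z$ for all large $N$. This gives (b).

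\emph{Step 3: ordering the auxiliary points.} The vectors $r_j:=(g-m_{B_j}g)(Z)$ satisfy $|r_j|\to\infty$, because $q\in Z$. After passing to a subsequence, $r_j/|r_j|\to r\ne0$. For $W\subset Z$ put
\[
\Phi_W(t):=G(t,W)\,G(W,W)^{-1}r(W),\qquad r^W:=r-\Phi_W(Z).
\]
The vector $r^W$ vanishes on $W$, and $\mathbf G^{-1}r^W$ agrees with $b:=\mathbf G^{-1}r$ outside $W$. Let $\ell:=\lfloor N/4\rfloor+1$. We choose $y_1,\dots,y_\ell\in Z$ such that, with $W_i:=\{y_1,\dots,y_i\}$,
\begin{align}\label{eq:newton}
r^{W_{i-1}}(y_i)\ne0,\qquad i=1,\dots,\ell .
\end{align}
If $b$ has at least $\ell$ non-zero entries, then $r^W\ne0$ whenever $|W|<\ell$, and the $y_i$ can be chosen one after the other. Otherwise we fix a $y^*$ with $b(y^*)\ne0$, which we will never choose. If $|W|<\ell$ and $y^*\notin W$, then $\mathbf G^{-1}r^W$ is non-zero and has at most $2\ell-2<N$ non-zero entries. By (a) it is not a multiple of a column of $\mathbf G^{-1}$. Hence $r^W$ has at least two non-zero entries, and we can continue with one that differs from $y^*$.

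By \eqref{eq:newton} and \eqref{eq:twostep}, the function $\Phi_{W_i}$ is a linear combination of $G(\cdot,y_1),\dots,G(\cdot,y_i)$ in which the last coefficient is non-zero. Therefore $\Phi_{W_1},\dots,\Phi_{W_\ell}$ have the same span as $G(\cdot,y_1),\dots,G(\cdot,y_\ell)$. By (b) they have no common zero in $T_0$, so that $\min_{t\in T_0}\max_i|\Phi_{W_i}(t)|>0$.

Finally, \eqref{eq:twostep} shows that
\[
\bigl(m_{B_j\cup W_i}g-m_{B_j}g\bigr)/|r_j|\to\Phi_{W_i}\qquad\text{uniformly on }T_0\text{ as }j\to\infty .
\]
For large $j$, the chain $B_j\subset B_j\cup W_1\subset\dots\subset B_j\cup W_\ell$ thus satisfies the asserted inequality. A small perturbation moves its points outside $A_0$ into $U\cap D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
Write $D=\{d_1,d_2,\dots\}$, where $d_1$ is an interior point of $S$. Fix a $g$ that has the property of Lemma \ref{lem:spread} for all finite $A_0\subset D$ and all open balls in $S$ with center $d_1$ and rational radius. Almost all $g$ are of this kind.

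We construct ordered finite sets $D_1\subset D_2\subset\dots\subset D$ with $d_1,\dots,d_n\in D_n$, starting from $D_1:=\{d_1\}$ and $\delta_0:=1$. Given $D_n$, choose a rational $\delta_n\in(0,\delta_{n-1}/2)$ such that distinct points of $D_n\cup\{d_{n+1}\}$ have distance greater than $2\delta_n$, and such that the open ball $U_n$ of radius $\delta_n$ around $d_1$ lies in $S$. Apply Lemma \ref{lem:spread} with $A_0=D_n$, $U=U_n$, $\Lambda=n$, and the compact set
\[
T_n:=\{t\in T:\operatorname{dist}(t,D_n)\ge\delta_n\}.
\]
Append the new points in an order that respects the resulting chain, and then append $d_{n+1}$ if it is still missing. This defines $D_{n+1}\subset D_n\cup U_n\cup\{d_{n+1}\}$. In the limit we obtain an enumeration of $D$ with $\sup_i|m_{S_i}g(t)|>n$ for all $t\in T_n$.

It remains to show that every $t\in T\setminus D$ lies in infinitely many $T_n$. Otherwise, for all large $n$ there is an $a_n\in D_n$ with $|t-a_n|<\delta_n$. Since $t\ne d_1$ and $\delta_n\to0$, we have $a_{n+1}\notin U_n$ for large $n$. Then $a_n$ and $a_{n+1}$ both lie in $D_n\cup\{d_{n+1}\}$ and have distance less than $2\delta_n$, so they are equal. Hence $(a_n)$ is eventually constant, which gives the contradiction $t\in D$.
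\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{sec:proofs-ex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Every non-empty relatively open subset of $S$ contains a ball in $\Omega$, and hence planar discs of every orientation.

\emph{i).} The restriction of $k$ to a plane is isotropic, so these discs are of type (A). Strict positive definiteness is known, see \cite{Su}, and can be seen as follows. The spectral measure is rotation invariant and not concentrated at $0$. If $\sum c_jk_{x_j}=0$ for distinct $x_j$ and non-zero $c_j$, then $\sum c_je^{i\omega\cdot x_j}$ thus vanishes on a sphere of radius $r>0$. Choose orthonormal vectors $e,e'$ for which the numbers $e'\cdot x_j$ are distinct, and insert $\omega=r(e\cos\theta+e'\sin\theta)$. The result is an entire function of $\theta$ that vanishes identically. For $\theta=-iy$, its $j$th term has modulus $|c_j|\exp(r\sinh(y)\,e'\cdot x_j)$. As $y\to\infty$ one term dominates, which is a contradiction.

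\emph{ii).} The discs are of type (B).

\emph{iii).} Since $H_{|S}$ contains the restrictions of all bump functions, $k$ is strictly positive definite on $S$. Let $Q$ be a small, smoothly embedded disc in $S$. The trace theorem gives $H_{|Q}=H^{1+\nu}(Q)$ with $\nu:=s-d/2$. If $\nu\le1$, then $Q$ is of type (C) with $\alpha=\beta=\nu$. If $\nu>1$, then restriction maps $H$ boundedly into $C^{1,\varepsilon}(Q)$ for some $\varepsilon>0$. By duality $x\mapsto k_x$ is then of class $C^{1,\varepsilon}$, and $Q$ is of type (B). This argument also covers submanifolds.

\emph{iv).} The spectral density of $k$ is positive on an open set, so $k$ is strictly positive definite. After rescaling the first two coordinates by $l_1$ and $l_2$, every disc parallel to the first coordinate plane is of type (A).
\end{proof}

\end{document}
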